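# Dependence feedback or structural breaks: what can be tested in dynamic copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether past shocks can be shown to move the copula of a multivariate time series when the copula may also change exogenously, in any way and at every date. If the filtered margins are stable, this null hypothesis is testable, because each marginal innovation is then independent of the entire sample at other dates. We construct rank tests that are uniformly valid under it. For weak Markov feedback around a copula density bounded away from zero, this independence restriction is the only testable implication, and the size of its violation determines the required sample size up to constants. For a known marginal filter and regular local alternatives, we derive the sharp power envelope. Allowing $n^{1/2-\epsilon}$ breaks costs nothing, while allowing $n^{1/2+\epsilon}$ costs as much as allowing $n$. Feedback from the past of a single series is detected with no loss. Smooth score-driven feedback cannot be detected below the rate $n^{-1/4}$, and this rate is attained for the Gaussian copula.

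## 1 Introduction

Dependence between financial returns changes over time, and there are two competing explanations. According to the first, shocks feed back into later dependence, as in the DCC model of Engle (2002), the conditional copulas of Patton (2006) and the score-driven models of Creal, Koopman and Lucas (2013). According to the second, dependence moves for outside reasons, through breaks, regimes or a latent process (Hafner and Manner, 2012). Past data then predict dependence only because they reveal the current regime. This is Cox's (1981) distinction between observation-driven and parameter-driven dynamics, and Heckman's (1981) distinction between true and spurious state dependence. Adams, Füss and Glück (2017) argue that much of the estimated movement in correlations is an artefact of breaks.

Existing tests do not separate the two explanations. Those of Bücher et al. (2014), Harvey and Thiele (2016), Nasri, Rémillard and Bahraoui (2022) and Huang and Song (2026) take constant dependence as the null. Our starting point is Mayer, Oka and Wied (2026), who test whether a predetermined state predicts the copula. They allow the effect of the state to break under the alternative, but hold the baseline copula fixed under the null. We put *all* exogenous movements of the copula into the null.

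Such a null might seem to have no content. Every process is a mixture of deterministic sequences, so unrestricted time variation can explain any data; Diebold and Inoue (2001) describe a familiar instance of this confusion. However, Mayer, Oka and Wied assume that each marginal innovation has a fixed law and is individually unpredictable. We show that this assumption makes the problem well posed. If the copula path is exogenous, a single innovation carries no information about the path. It is therefore independent of the past *and the future* of all series, and acts as a randomized treatment.

We obtain four main results, all under stable filtered margins. They treat the marginal filter as known, and Section 4.5 discusses its estimation.

1. One rank test has level $\alpha$ in every sample size and is consistent against every stationary ergodic process that breaks cannot reproduce exactly. These processes include all stationary ergodic Gaussian DCC models with non-zero feedback (Theorem 1, Corollary 1).
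2. For sufficiently weak finite-order Markov feedback around a copula density bounded away from zero, the independence restriction is also sufficient for the null. If $D$ measures its violation, a sample of order $D^{-2}$ is necessary and sufficient for detection (Theorem 2). The weakness condition cannot be dropped (Proposition 3).
3. Under local asymptotic normality and a mild condition on the baseline copula, the power envelope is given by an explicit projection. Rank tests come arbitrarily close to it. The cost of robustness appears at about $\sqrt n$ breaks (Theorem 3).
4. In smooth first-order recursions, feedback is detectable at rate $n^{-1/2}$ exactly when the forcing variable is correlated with a function of one margin. Copula scores never are, and score-driven feedback of size $o(n^{-1/4})$ is undetectable (Theorem 4).

Several ideas come from elsewhere. Testing exogeneity with leads goes back to Sims (1972) and Chamberlain (1982). The decomposition of scores under known margins is that of Bickel, Ritov and Wellner (1991). Our null is a hidden-variable model in the sense of Bell (1964), and our restriction corresponds to the no-signalling condition of Popescu and Rohrlich (1994). Ver Steeg and Galstyan (2013) use inequalities of Bell's kind to separate contagion from time-invariant latent traits. That weak interactions can be written as mixtures of products is known for quantum states (Gurvits and Barnum, 2002; Bakshi et al., 2024). We also use the ratio bound for hard-core partition functions (see Scott and Sokal, 2005). To our knowledge, the characterization, envelope and rates for copulas are new.

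Section 2 states the problem and Section 3 the test statistic. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

**Notation.** We identify a copula with its probability measure on $[0,1]^J$. $\mathsf E_0$ denotes expectation when the $U_t$ are i.i.d. with a baseline copula $C$, and $\|\cdot\|$ is the corresponding $L^2$ norm. TV and KL are total variation distance and Kullback–Leibler divergence. We write $\lesssim$ for an inequality up to a constant. The level is $\alpha\in(0,1/2)$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2 Model and testing problem

Let $J\ge2$ and
$$
Y_{j,t}=\mu_{j,t}(\lambda_0)+\sigma_{j,t}(\lambda_0)\varepsilon_{j,t},\qquad j=1,\dots,J,
$$
where $\mu_{j,t}$ and $\sigma_{j,t}$ are $\mathcal F_{t-1}$-measurable.

**Assumption 1.** Each $\varepsilon_{j,t}$ is individually independent of $\mathcal F_{t-1}$ and has a continuous distribution function $F_j$ that does not depend on $t$.

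Put $U_{j,t}=F_j(\varepsilon_{j,t})$ and $U_t=(U_{1,t},\dots,U_{J,t})$. Each coordinate is an i.i.d. uniform sequence, although the vectors $U_t$ may be serially dependent. Let $P_n$ be the law of $(U_1,\dots,U_n)$. Until Section 4.5, $\lambda_0$ is known. The $F_j$ are unknown unless stated otherwise, and all our impossibility results hold even when they are known.

The null hypothesis of no feedback is $P_n\in\mathcal B_n$, where
$$
\mathcal B_n=\Big\{\int C_1\otimes\dots\otimes C_n\;\pi(dC_1,\dots,dC_n)\Big\}
\tag{1}
$$
and $\pi$ ranges over all distributions on sequences of copulas. This covers deterministic breaks, smooth change, Markov switching, stochastic copulas and copulas driven by strictly exogenous covariates. We write $\mathcal B_n(k)$ for the subset in which $\pi$ is concentrated on sequences with at most $k$ changes.

Given the copula path, $U_{j,t}$ is uniform and independent of the other dates. Hence every law in $\mathcal B_n$ satisfies
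$$
U_{j,t}\ \text{ is independent of }\ (U_s)_{s\ne t},\qquad\text{for all } j \text{ and } t.
\tag{2}
$$
Assumption 1 gives this only for $s<t$.

An *additive contrast* is a function $a(u)=\sum_j a_j(u_j)$ with $\int_0^1a_j=0$ for each $j$. It has mean zero under every copula. Let $A$ be the closure in $L^2(C)$ of the square-integrable additive contrasts, and let $\Pi$ be the orthogonal projection onto $A$. Put
$$
N=A^\perp=\{f:\mathsf E_0[f(U_t)\mid U_{j,t}]=\mathsf E_0f\ \text{ for all } j\},\qquad H=\{f\in N:\mathsf E_0f=0\}.
$$
The score of any regular copula family through $C$ lies in $H$.

## 3 Test statistic

Let $\hat U_{j,t}$ be the rank of $\varepsilon_{j,t}$ divided by $n$. Fix an integer $m$, finitely many polynomial additive contrasts $a_r$, and polynomials $V_r$. Let $\hat V_{r,t}$ be $V_r$ evaluated at $(\hat U_s)_{0<|s-t|\le m}$, and let $\bar V_r$ be its average over $m<t\le n-m$. With sums over the same range of dates, define
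$$
\hat K_t=\sum_r a_r(\hat U_t)(\hat V_{r,t}-\bar V_r),\qquad
T_n=\frac{n^{-1/2}\sum_t\hat K_t}{\max\big\{n^{-1}\sum_{|s-t|\le2m}\hat K_s\hat K_t,\ 1/\log n\big\}^{1/2}}.
\tag{3}
$$
The simplest example correlates $a(\hat U_t)$ with a measure $\psi(\hat U_{t+1})$ of the next day's comovement. No break dates, smoothing or resampling are required.

**Proposition 1.** $\limsup_n\sup_{Q\in\mathcal B_n}Q(T_n>z_\alpha)\le\alpha$.

## 4 Identification and asymptotic properties

### 4.1 Fixed alternatives

**Theorem 1.** There are rank tests $\varphi_n$, of level $\alpha$ over $\mathcal B_n$ for every $n$, with the following property. For each stationary ergodic process satisfying Assumption 1, exactly one of two cases holds.

1. $P_n\in\mathcal B_n$ for all $n$, so no level-$\alpha$ test has power above $\alpha$.
2. Almost surely, $\varphi_n$ rejects for all large $n$.

The standard Gaussian feedback models fall in the second case. Write $X_t=(\Phi^{-1}(U_{1,t}),\Phi^{-1}(U_{2,t}))^\top$, and let $\mathcal G_t=\sigma(U_s:s\le t)$.

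**Corollary 1.** Let $J=2$, and let $(U_t)$ be stationary and ergodic. Suppose that the copula of $U_t$ given $\mathcal G_{t-1}$ is Gaussian with correlation $\rho_t\in(-1,1)$. Case 2 of Theorem 1 holds under either of the following conditions.

1. $\rho_{t+1}$ is the correlation of the matrix $B_t+aX_tX_t^\top$, where $a>0$ and $B_t$ is positive definite and $\mathcal G_{t-1}$-measurable.
2. Given $\mathcal G_{t-1}$, $\rho_{t+1}$ is an injective function of $X_{1,t}X_{2,t}-\kappa_t(X_{1,t}^2+X_{2,t}^2)$, where $\kappa_t$ is $\mathcal G_{t-1}$-measurable.

The first condition covers DCC. The second covers Patton's recursion ($\kappa_t=0$) and the score-driven recursion ($\kappa_t=\rho_t/(1+\rho_t^2)$).

### 4.2 An exact criterion for weak feedback

**Assumption 2.** $C$ has a density $c\ge c_0>0$. The process $(U_t)$ is a stationary Markov chain of order $m$, with transition density $1+h(U_t,U_{t-1},\dots,U_{t-m})$ relative to $C$, where
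$$
h(u_0,\dots,u_m)=\sum_i\beta_i\prod_{l=0}^m f_{i,l}(u_l),\qquad |f_{i,l}|\le1,\qquad \sum_i|\beta_i|\le\eta .
$$

The sum may be countably infinite. The assumption covers, for example, weak effects of a finite-valued function of $U_{t-1}$, and kernels whose Fourier coefficients have a small absolute sum.

Let $p_j$ be the conditional density of $U_{j,0}$ given $(U_s)_{s\ne0}$. We measure the violation of (2) by
$$
D^2=\sum_{j=1}^J\mathsf E\int_0^1\{p_j(x)-1\}^2dx .
$$

**Theorem 2.** There are positive constants $\eta,\kappa_1,\kappa_2$, depending only on $(m,J,c_0)$, such that every chain satisfying Assumption 2 has the following properties for every $n$.

1. Some $Q\in\mathcal B_n$ satisfies $\mathrm{KL}(P_n\|Q)\le\kappa_1nD^2$.
2. If the $F_j$ are known, there is a test of level $\alpha$ over $\mathcal B_n$ whose type II error against this chain is at most
$$
\alpha^{-1/2}\exp\{-\kappa_2\lfloor n/(2m+1)\rfloor D^2\}.
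$$

In particular, breaks reproduce the chain exactly, for all $n$, if and only if $D=0$. Along any sequence of such chains with known margins, both error probabilities can be made to vanish if and only if $nD^2\to\infty$.

The constant $\eta$ does not shrink with $n$. A chain with $D=0$ can thus be easy to distinguish from every i.i.d. law and yet belong to the null.

### 4.3 The power envelope

**Assumption 3.** Functions with finite moments of all orders are dense in $H$.

This holds if $c\ge c_0>0$, because the operator $S$ of Appendix C is then a bounded projection onto $N$ that preserves boundedness. It also holds for nondegenerate Gaussian copulas. There $A$, and hence $H$, is the direct sum of its intersections with the Hermite subspaces of each degree.

Consider alternatives $P_n\ll C^n$ such that, under i.i.d. sampling from $C$,
$$
\log\frac{dP_n}{dC^n}=\frac1{\sqrt n}\sum_{t=1}^nh(U_t,U_{t-1},\dots)-\frac{\|h\|^2}2+o_p(1).
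\tag{4}
$$
Here $h$ is square integrable and $h(\cdot,u_1,u_2,\dots)\in H$ for almost all values of the lags. Let $h^N$ be the projection of $h$ onto the closed span of the finite products $f_0(u_0)\cdots f_m(u_m)$ with all $f_l\in N$. Put $h^A=h-h^N$.

**Theorem 3.** Suppose that Assumption 3 and (4) hold. Let $\epsilon\in(0,1/2)$ and $\epsilon'>0$.

1. Every sequence of tests of asymptotic level $\alpha$, uniformly over $\mathcal B_n(n^{1/2+\epsilon})$, satisfies
$$
\limsup_n\mathsf E_{P_n}\varphi_n\le\Phi(\|h^A\|-z_\alpha).
$$
2. If $h^A\neq0$, some statistic (3) has limiting power at least $\Phi(\|h^A\|-z_\alpha)-\epsilon'$. By Proposition 1, it is valid over all of $\mathcal B_n$.
3. Suppose that $h\ne0$ and $\mathsf E_0[h\mid u_0]=0$. Then some rank test of asymptotic level $\alpha$, uniformly over $\mathcal B_n(n^{1/2-\epsilon})$, has limiting power at least $\Phi(\|h\|-z_\alpha)-\epsilon'$.

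The bound in part 3 is the Neyman–Pearson bound for the simple null $C^n$. The extra condition there says that the alternative contains no constant shift of the baseline. Thus $\|h^A\|^2/\|h\|^2$ is the Pitman efficiency that remains once arbitrary breaks are allowed.

Suppose that $h=s(u_0)Z$, where $s\in H$ and $Z$ is a centred function of the past innovations of *one* series. Then $Z$ expands in products that each contain a factor from $A$, so $h^N=0$ and the efficiency is one. The centred down-market indicator of Mayer, Oka and Wied (2026) has this form when the market return follows a stationary univariate model. With a known filter, its effect can therefore be tested under arbitrary breaks at no first-order cost.

### 4.4 Detection rates in recursive models

Let the copula density of $U_t$ given its past be $c(\cdot;f_t)>0$, where
$$
f_1=0,\qquad f_{t+1}=bf_t+\theta g(U_t,f_t),\qquad |b|<1,\quad\theta>0.
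\tag{5}
$$
The baseline is $c=c(\cdot;0)$. Write $\dot c$ and $\ddot c$ for the derivatives in $f$ at zero, and put $s=\dot c/c$ and $g_0=g(\cdot,0)$.

**Assumption 4.** For $f$ near zero, the functions $\partial_f^k\log c(u;f)$ ($k=1,2,3$), $g(u,f)$ and $\partial_fg(u,f)$ are continuous in $f$. They are bounded in absolute value by $G(u)=\sum_jG_j(u_j)$, where each $G_j\ge1$ has finite moments of all orders. Moreover, $s\ne0$, $g_0\ne0$ and $\mathsf E_0g_0=0$.

**Theorem 4.** Suppose that Assumption 4 holds and that $\theta=\theta_n\le n^{-\gamma}$ for some $\gamma>0$.

1. If $\sqrt n\theta\to\tau<\infty$, then (4) holds with $h=\tau s(u_0)\sum_{l\ge1}b^{l-1}g_0(u_l)$, and
$$
\|h^A\|^2=\frac{\tau^2\|s\|^2\,\|\Pi g_0\|^2}{1-b^2}.
$$
2. If $\Pi g_0\ne0$, some statistic (3) satisfies $T_n\to\infty$ in probability whenever $n^{1/2}\theta\to\infty$.
3. If $\Pi g_0=0$, then $\inf_{Q\in\mathcal B_n}\mathrm{TV}(P_n,Q)\lesssim\sqrt n\,\theta^2+o(1)$.
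4. If $\Pi g_0=0$, $g_0^2\notin N$, and $\dot c,\ddot c$ are linearly independent, some statistic (3) satisfies $T_n\to\infty$ in probability whenever $n^{1/4}\theta\to\infty$.

In a score-driven model, $g_0$ is a multiple of $s\in H$, so part 3 applies for every copula family that satisfies Assumption 4. The two explanations of time variation are hard to separate here because the score is orthogonal to every function of a single margin.

### 4.5 Estimated marginal filters

Let $T_n(\lambda)$ be (3) computed from the residuals $\varepsilon_{j,t}(\lambda)$, with ties broken arbitrarily. Let $\Lambda_n$ be a nonempty confidence set for $\lambda_0$. Following Dufour (1990) and Berger and Boos (1994), reject when $\inf_{\lambda\in\Lambda_n}T_n(\lambda)>z_\alpha$.

**Proposition 2.** If $\Lambda_n$ has asymptotic coverage at least $1-\alpha'$ uniformly under the null, this test has asymptotic level $\alpha+\alpha'$. It is consistent in the situations of Theorem 4, parts 2 and 4, provided that under the alternative
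$$
\sup_{\lambda\in\Lambda_n}\sum_{j,t}\big|F_j(\varepsilon_{j,t}(\lambda))-U_{j,t}\big|=O_p(\sqrt n).
\tag{6}
$$

By the mean value theorem, three conditions together imply (6):

- $\Lambda_n$ lies within $O_p(n^{-1/2})$ of $\lambda_0$;
- $(1+|x|)F_j'(x)$ is bounded;
- the time average of $\sup_\lambda(|\nabla\mu_{j,t}|+|\nabla\sigma_{j,t}|)/\sigma_{j,t}$, with the supremum taken near $\lambda_0$, is $O_p(1)$.

The detection rates thus survive estimation of the filter. We do not claim that the constants in Theorem 3 do.

## 5 Examples

### 5.1 Gaussian copulas

Let $c(\cdot;f)$ be the bivariate Gaussian copula density with correlation $\tanh(\operatorname{artanh}\rho+f)$, and let $(x,y)$ denote the normal scores. Conditioning on $x$ and on $y$ shows that
$$
\Pi(xy-\rho)=\frac{\rho}{1+\rho^2}(x^2+y^2-2).
$$
Also $\operatorname{var}(xy)=1+\rho^2$, $\operatorname{var}(x^2+y^2)=4(1+\rho^2)$ and $\operatorname{cov}(xy,x^2+y^2)=4\rho$. By Theorems 3 and 4, the efficiency under arbitrary breaks is $\|\Pi g_0\|^2/\|g_0\|^2$, which takes the following values.

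| Feedback | Forcing variable $g_0$ | Efficiency | At $\rho=0.7$ | Detection rate |
|---|---|---|---|---|
| Down market | $\mathbf 1\{y<0\}-\tfrac12$ | $1$ | 1 | $n^{-1/2}$ |
| Cross product | $xy-\rho$ | $4\rho^2/(1+\rho^2)^2$ | 0.88 | $n^{-1/2}$ if $\rho\ne0$ |
| Linearized DCC | $xy-\tfrac\rho2(x^2+y^2)$ | $\rho^2/(1+\rho^2)$ | 0.33 | $n^{-1/2}$ if $\rho\ne0$ |
| Score-driven | $xy-\rho-\Pi(xy-\rho)$ | $0$ | 0 | $n^{-1/4}$ |

The conditions of Theorem 4, part 4, hold in the last row. The conditional variance of $g_0$ given $x$ is strictly increasing in $x^2$, and $\dot c/c$ and $\ddot c/c$ are polynomials of degrees two and four. At $\rho=0$ the last three rows coincide.

### 5.2 Strong feedback

Let $J=2$, and let $d_1,d_2,d_3$ be the first three binary digits of a number, coded as $\pm1$. Put
$$
I(u)=d_1(u_1)d_1(u_2),\qquad O(u)=d_2(u_1)d_2(u_2),\qquad \sigma(u)=d_3(u_1),
$$
and let $\chi(\sigma,\sigma')=(1+\sigma+\sigma'-\sigma\sigma')/2\in\{-1,1\}$. Consider the stationary chain with Lebesgue transition density $1+\theta W(U_{t-1},U_t)$, where $0\le\theta<1$ and
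$$
W(u,v)=O(u)I(v)\chi(\sigma(u),\sigma(v)).
$$

**Proposition 3.** This chain is ergodic, satisfies Assumption 1 and has $D=0$. Its law belongs to $\mathcal B_n$ for all $n$ if and only if $\theta\le1/2$.

For $\theta>1/2$, the feedback is therefore detectable although (2) holds. The evidence is a violation of the inequality of Clauser et al. (1969), and the example is a copula version of the Popescu–Rohrlich box.

## 6 Concluding remarks

Stable margins allow feedback in dependence to be distinguished from unrestricted exogenous change. How well this can be done depends on the forcing variable. There is no loss for a state built from one series, a constant loss for cross products at non-zero correlation, and a loss in rate for scores.

Stability of the filtered margins is a maintained assumption, so a rejection may also reflect a misspecified filter. The envelope with an estimated filter remains open, as does a version of Theorem 2 for infinite memory.

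## Appendix A. Proofs of Propositions 1 and 2

By averaging over $\pi$ in (1), it suffices to prove level statements along deterministic copula sequences, which may depend on $n$.

Let $\hat F_j$ be the empirical distribution function of the $U_{j,t}$, so that $\hat U_{j,t}=\hat F_j(U_{j,t})$. Under Assumption 1, the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$
P\Big(\sup_x|\hat F_j(x)-x|>d\Big)\le2e^{-2nd^2}.
\tag{A.1}
$$

**Lemma A.1.** Let the $U_t$ be independent with arbitrary copulas. Let $K$ be a polynomial whose degree and coefficients are bounded in $n$. Put $K_t=K(U_{t-m},\dots,U_{t+m})$, let $\hat K_t$ be its value at the ranks, and define
$$
\gamma_t(x)=\mathsf E\sum_{i,j}\partial_{ij}K_t\,\big(\mathbf 1\{x_j\le U_{j,t+i}\}-U_{j,t+i}\big),
$$
where $\partial_{ij}$ differentiates with respect to $U_{j,t+i}$. Suppose that, for some $\epsilon\in(0,1/2]$,
$$
\sum_t|\mathsf EK_t|+\sup_x\Big|\sum_t\gamma_t(x)\Big|=O(n^{1/2-\epsilon}).
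$$
Then, with $\sigma_n^2=\operatorname{var}(n^{-1/2}\sum_tK_t)$,
$$
\frac1{\sqrt n}\sum_t\hat K_t=\frac1{\sqrt n}\sum_t(K_t-\mathsf EK_t)+O_p(n^{-\epsilon}),\qquad
\frac1n\sum_{|s-t|\le2m}\hat K_s\hat K_t=\sigma_n^2+O_p(n^{-1/2}).
$$
Consequently, the statistic studentized as in (3) exceeds $z_\alpha$ with probability at most $\alpha+o(1)$.

*Proof.* By Taylor's formula and (A.1),
$$
\sum_t(\hat K_t-K_t)=\frac1n\sum_{t,s}G_{ts}+O_p(1),\qquad
G_{ts}=\sum_{i,j}\partial_{ij}K_t\big(\mathbf 1\{U_{j,s}\le U_{j,t+i}\}-U_{j,t+i}\big).
$$
The terms with $|s-t|\le m$ contribute $O(1)$.

For the other terms, $G_{ts}-\gamma_t(U_s)$ has conditional mean zero given $U_s$, and also given $(U_{t-m},\dots,U_{t+m})$. Each such bounded variable is therefore correlated with only $O(1)$ of the others. Their sum has variance $O(n^2)$ and contributes $O_p(1)$. The remaining part, $n^{-1}\sum_s\sum_{t:|t-s|>m}\gamma_t(U_s)$, is $O(n^{1/2-\epsilon})$. This proves the first expansion.

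The second expansion follows from (A.1), Chebyshev's inequality for finitely dependent bounded variables, and the bound on $\sum_t|\mathsf EK_t|$.

For the last claim, pass to a subsequence along which $\sigma_n^2\log n$ has a limit in $[0,\infty]$. If the limit is zero, the statistic tends to zero in probability. Otherwise, we use the Berry–Esseen bound of Chen and Shao (2004). For centred finitely dependent summands whose sum has unit variance, it bounds the Kolmogorov distance to normality by a constant times the sum of the third absolute moments. Here that bound is $O(n^{-1/2}\sigma_n^{-3})=o(1)$. The denominator is at least $\sigma_n(1+o_p(1))$, and the claim follows. ∎

**Proof of Proposition 1.** Let $V_{r,t}$ be $V_r$ evaluated at the true $U_s$, and let $v_r$ be the time average of $\mathsf EV_{r,t}$. Take $K_t=\sum_ra_r(U_t)(V_{r,t}-v_r)$. Then $\mathsf EK_t=0$.

In $\gamma_t$, the terms with $i\neq0$ vanish because they contain the independent centred factor $a_r(U_t)$. Hence
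$$
\gamma_t(x)=\sum_r(\mathsf EV_{r,t}-v_r)\sum_j\int_0^1a_{r,j}'(y)\big(\mathbf 1\{x_j\le y\}-y\big)dy,
$$
and $\sum_t\gamma_t=0$. Lemma A.1 therefore applies with $\epsilon=1/2$.

It remains to replace $v_r$ by $\bar V_r=v_r+O_p(n^{-1/2})$. Each coordinate of the ranks runs through $1/n,\dots,1$, so $\sum_ta_r(\hat U_t)=O(1)$. The replacement therefore preserves both expansions. ∎

**Proof of Proposition 2.** The level statement follows from Proposition 1 on the event $\lambda_0\in\Lambda_n$.

Put $U_{j,t}(\lambda)=F_j(\varepsilon_{j,t}(\lambda))$. Among all permutations of $(1/n,\dots,1)$, the ranks $\hat U_{j,t}(\lambda)$ minimize the $\ell^1$ distance to $(U_{j,t}(\lambda))_t$. Comparison with the ranks at $\lambda_0$ gives
$$
\sum_t|\hat U_{j,t}(\lambda)-U_{j,t}|\le2\sum_t|U_{j,t}(\lambda)-U_{j,t}|+\sum_t|\hat U_{j,t}-U_{j,t}|.
$$
By (6) and (A.1), this is $O_p(\sqrt n)$ uniformly on $\Lambda_n$. The numerator in (3) thus differs from its value at $\lambda_0$ by $O_p(1)$. That value diverges by Appendix F, and the denominator is bounded above. ∎

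## Appendix B. Proofs of Theorem 1, Corollary 1 and Proposition 3

**Proof of Theorem 1.** Enumerate the pairs $(m_k,W_k)$, $k\ge1$, where $W_k$ is a polynomial with rational coefficients on $([0,1]^J)^{m_k}$ and $|W_k|\le1$. Let $L_k$ be its Lipschitz constant for the maximum norm. Put $b_k=\sup_{Q\in\mathcal B_{m_k}}\mathsf E_QW_k$ and $n_k=\lfloor(n-m_k+1)/m_k\rfloor$.

Reject if, for some $k$ with $n_k\ge1$, the average of $W_k$ over all windows of $m_k$ consecutive ranks exceeds
$$
b_k+\sqrt{\frac{2\log(2^{k+1}/\alpha)}{n_k}}+L_k\sqrt{\frac{\log(4J/\alpha)}{2n}} .
$$

Under a product of copulas, the windows split into $m_k$ classes of disjoint windows, each with at least $n_k$ members. Hoeffding's bound on the moment generating function, together with convexity, shows that the average at the true $U_t$ exceeds $b_k+x$ with probability at most $e^{-n_kx^2/2}$. A union bound over $k$ and (A.1) give level $\alpha$.

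The set of copulas is weakly compact, so $\mathcal B_m$ is convex and weakly compact. If $P_m\notin\mathcal B_m$, the Hahn–Banach and Weierstrass theorems give a $k$ with $\mathsf E_PW_k>b_k$. By the ergodic and Glivenko–Cantelli theorems, the test then rejects eventually, almost surely. ∎

**Proof of Corollary 1.** Suppose that case 1 holds, so that (2) holds for the whole sequence. For the normalized Hermite polynomials $\mathrm{He}_k$, Mehler's formula gives
$$
\mathsf E[\mathrm{He}_k(X_{1,t+1})\mathrm{He}_k(X_{2,t+1})\mid\mathcal G_t]=\rho_{t+1}^k .
$$
By (2), $\mathsf E[\phi(U_{1,t})\rho_{t+1}^k\mid\mathcal G_{t-1}]=0$ for every bounded centred $\phi$ and every $k$. Since $\rho_{t+1}$ is bounded, it is independent of $X_{1,t}$ given $\mathcal G_{t-1}$.

Given $\mathcal G_{t-1}$ and $X_{1,t}=x$, we have $X_{2,t}=\rho_tx+(1-\rho_t^2)^{1/2}\zeta$ with $\zeta$ standard normal.

Under condition 1, the conditional law of $\rho_{t+1}$ is weakly continuous in $x$, so it is the same for all $x$. At $x=0$, its support lies in $[-r,r]$, where $r<1$ is the absolute correlation of $B_t$. For large $x$, values of $X_{2,t}$ near $x$ give $\rho_{t+1}>r$. This is a contradiction.

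Under condition 2, the quadratic form must be conditionally independent of $X_{1,t}$. Its conditional mean is constant in $x$ only if $\rho_t=\kappa_t(1+\rho_t^2)$. Its conditional variance is constant only if $2\kappa_t\rho_t=1$. Together these force $\rho_t^2=1$, again a contradiction. ∎

**Proof of Proposition 3.** Any function $1+\alpha_1(\sigma)I+\alpha_2(\sigma)O+\alpha_3(\sigma)IO$ of $u$ has uniform margins. This applies to the transition density as a function of either argument. It gives Assumption 1 and shows that Lebesgue measure is invariant. It also applies to the product of the two transition densities that involve a given date, which gives $D=0$. The chain is ergodic because its transition density is bounded below.

Under a product of two copulas, $\sigma(U_1)$ and $\sigma(U_2)$ are independent uniform signs. Let $o_\pm$ and $i_\pm$ be the conditional means of $O(U_1)$ and $I(U_2)$ given these signs. Then
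$$
\mathsf EW=\tfrac14\{o_+(i_++i_-)+o_-(i_+-i_-)\}\le\tfrac12 .
$$
Under the chain, $\mathsf EW=\theta$. This proves necessity.

For $\theta\le1/2$, draw a pair of functions $(\phi,\phi')$ uniformly from $(1,1)$, $(\sigma,1)$, $(1,\sigma)$ and $(-\sigma,\sigma)$, and draw an independent uniform sign $\xi$. Then
$$
1+\theta W(u,v)=\mathsf E\big[\{1+2\theta\xi\,O(u)\phi(u)\}\{1+\xi\,I(v)\phi'(v)\}\big].
$$
Use independent draws for the different transitions. The factors at each date multiply to a nonnegative function of the form above, which is a copula density. ∎

## Appendix C. Proof of Theorem 2

Take $\eta$ so small that every product of at most $2m+1$ transition densities lies in $[1/2,2]$. The density of at most $2m+1$ consecutive observations, relative to the product of copies of $C$, then lies in $[1/2,2]$. This holds both unconditionally and given the past. All constants below depend only on $(m,J,c_0)$.

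### C.1 An operator that corrects the margins

For a function $w$ on $[0,1]^J$, put $\mathsf m_jw(u_j)=\int wc\,du_{-j}$ and $\mathsf mw=\int w\,dC$. Define
$$
Rw(u)=\frac1{c(u)}\sum_j\{\mathsf m_jw(u_j)-\mathsf mw\},\qquad Sw=w-Rw .
$$
Direct integration gives $S1=1$ and $\mathsf m_jSw=\mathsf mSw=\mathsf mw$. Both operators are bounded on $L^\infty$ and on $L^2(C)$, and
$$
\|Rw\|^2\le c_0^{-1}\sum_j\|\mathsf m_jw-\mathsf mw\|^2 .
\tag{C.1}
$$

Fix the presample values $y_0=(u_{1-m},\dots,u_0)$. Let $p$ be the conditional density of $(U_1,\dots,U_n)$ relative to $C^n$. Let $q$ be obtained by applying $S$ to $p$ in each of its $n$ arguments. Then $q$ integrates to one.

### C.2 The density $q$ belongs to the null

Write $\eta=\omega^{m+1}$. By Assumption 2, $h=\omega^{m+1}\mathsf E\prod_lf_l(u_l)$ for some random functions with $|f_l|\le1$.

Draw signs $\xi_0,\dots,\xi_m$ uniformly, subject to $\prod_l\xi_l=1$. Every nonempty proper subproduct has mean zero, so
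$$
1+h=\mathsf E\prod_{l=0}^m\{1+\omega\xi_lf_l(u_l)\}.
$$

Use independent copies for the different transitions, and collect the factors by date. This gives $p=\mathsf E[w_0\prod_{t=1}^nw_t(u_t)]$. Here $w_0>0$ does not depend on $u_1,\dots,u_n$, and $|w_t-1|\le(1+\omega)^{m+1}-1$.

For small $\omega$, we have $Sw_t=1+S(w_t-1)>0$. Thus $Sw_t/\mathsf mw_t$ is the density of a copula relative to $C$. It follows that $q=\mathsf E[w_0\prod_tSw_t(u_t)]$ is the density of a law in $\mathcal B_n$.

### C.3 The divergence between $p$ and $q$

Marginalization preserves the null and decreases KL, so we may assume that $m$ divides $n$. Group the dates into blocks $y_1,\dots,y_{n/m}$ of length $m$. The blocks form a first-order chain with transition density $k(y,z)=1+\ell(y,z)$, where $|\ell|\le\delta=(1+\eta)^m-1$.

Let $\mathbf S=S^{\otimes m}$ and $\mathbf R=\mathrm{Id}-\mathbf S$. Let $\kappa\ge1$ bound the norms of both operators on $L^2$ and on $L^\infty$. Decrease $\eta$ so that $\delta\kappa^2\le1/12$.

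Define $\psi_0=k(y_0,\cdot)$ and
$$
\psi_i(z)=\frac{\mathbf S[\psi_{i-1}k(\cdot,z)](y_i)}{\mathbf S\psi_{i-1}(y_i)}
=1+\frac{\mathbf S[\psi_{i-1}\ell(\cdot,z)](y_i)}{\mathbf S\psi_{i-1}(y_i)} .
$$
By induction, $|\psi_i-1|\le4\kappa\delta$, $\mathbf S\psi_i\ge1/2$, and $\psi_i$ integrates to one.

A second induction shows that applying $\mathbf S$ to the first $i$ arguments of $\prod_{l\le i+1}k(y_{l-1},y_l)$ yields $\psi_i(y_{i+1})\prod_{l\le i}\mathbf S\psi_{l-1}(y_l)$. Hence the successive conditional densities of $q$ are $\mathbf S\psi_{i-1}(y_i)$.

Put $e_i=\psi_i-k(y_i,\cdot)$, so that $e_0=0$ and
$$
e_i(z)=\frac{\ell(y_i,z)\,\mathbf R\psi_{i-1}(y_i)-\mathbf R[\psi_{i-1}\ell(\cdot,z)](y_i)}{\mathbf S\psi_{i-1}(y_i)} .
\tag{C.2}
$$
Define
$$
\Delta(x,y,z)=\mathbf R[k(x,\cdot)k(\cdot,z)](y),\qquad
\Delta_0(x,y)=\int\Delta(x,y,z)\,C^m(dz)=\mathbf R[k(x,\cdot)](y).
$$
Substituting $\psi_{i-1}=k(y_{i-1},\cdot)+e_{i-1}$, the numerator of (C.2) becomes
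$$
\ell\,\Delta_0-(\Delta-\Delta_0)+\ell\,\mathbf Re_{i-1}-\mathbf R[e_{i-1}\ell(\cdot,z)] ,
$$
where $\Delta$ and $\Delta_0$ are evaluated at $x=y_{i-1}$. Its $L^2$ norm in $(y_i,z)$ is at most $2\|\Delta(y_{i-1},\cdot,\cdot)\|+2\delta\kappa\|e_{i-1}\|$.

Let $a_i^2=\mathsf E_P\|e_i\|^2$, with $y_0$ drawn from the stationary law. The density bounds give
$$
a_i\le8\|\Delta\|+6\delta\kappa\,a_{i-1},\qquad\text{and hence}\qquad a_i\le16\|\Delta\| .
$$
The difference between the $i$th conditional densities of $p$ and $q$ is $\Delta_0(y_{i-1},\cdot)-\mathbf Se_{i-1}$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ therefore give
$$
\mathsf E\,\mathrm{KL}(p\|q)\lesssim n\|\Delta\|^2 .
$$

It remains to bound $\|\Delta\|$. With subscripts indicating dates within a block, $\mathbf R=\sum_{l=1}^mS_1\cdots S_{l-1}R_l$. As a function of the $l$th date of $y$, the product $k(x,y)k(y,z)$ is a bounded multiple of $w$, the product of the $m+1$ transition densities that involve that date.

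The conditional density of the $j$th coordinate at that date, given all other dates, is $p_j=\mathsf m_jw/\mathsf mw$. By (C.1) and the density bounds, $\|\Delta\|^2\lesssim D^2$.

Finally, average $q$ over $y_0$ to obtain $Q\in\mathcal B_n$. Convexity of KL proves part 1.

### C.4 The test

Choose $j$ whose term $D_j^2$ in $D^2$ is at least $D^2/J$. Split the sample into $\lfloor n/(2m+1)\rfloor$ windows of length $2m+1$. In each window, evaluate $p_j$ at the $j$th coordinate of the central date, given the other $2m$ dates. Let $\mathcal E$ be the product of these values, and reject if $\mathcal E\ge1/\alpha$.

Under any product of copulas, the factors are independent with mean one. The test thus has level $\alpha$ by Markov's inequality.

Since $p_j\le4$,
$$
1-\int\sqrt{p_j}=\frac12\int(\sqrt{p_j}-1)^2\ge\frac1{18}\int(p_j-1)^2 .
$$
Under $P$, the conditional density of a window given the earlier windows is at least one quarter of its stationary density. Each factor raised to the power $-1/2$ therefore has conditional mean at most $1-D_j^2/72$. Markov's inequality applied to $\mathcal E^{-1/2}$ proves part 2 with $\kappa_2=1/(72J)$.

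The final assertions of the theorem follow from parts 1 and 2 and from (2). For the last one, a bounded KL divergence keeps the sum of the two error probabilities away from zero, while if $nD^2\to\infty$ we may let $\alpha\to0$ slowly. ∎

## Appendix D. Reproducing feedback by breaks

Let $M=n^\delta$ for some $\delta>0$. For $f\in H$ with finite moments of all orders, put
$$
\bar f=f\mathbf 1\{|f|\le M/2\}-\mathsf E_0[f\mathbf 1\{|f|\le M/2\}] .
$$
Then $|\bar f|\le M$ and $\|\bar f-f\|=O(n^{-\infty})$, meaning $O(n^{-p})$ for every $p$.

Consider a countable family of terms $\beta_i\prod_{l\in S_i}f_{i,l}(u_{t-l})$. Assume that $0\in S_i\subset\{0,1,\dots\}$, $|S_i|\le r$ and $\sum_i|\beta_i|<\infty$. Assume also that the $f_{i,l}$ come from a finite set of functions as above.

Each pair $(t,i)$ with $t-S_i\subset\{1,\dots,n\}$ defines an *edge* $e=t-S_i$, with weight
$$
w_e=\theta\beta_i\prod_{l\in S_i}\bar f_{i,l}(u_{t-l}).
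$$
Edges with the same dates but different labels are counted separately. In both of our applications there are finitely many edges for each $n$.

**Lemma D.1.** Suppose that $\theta>0$ and $\theta M^r\to0$. For large $n$ there is a law $\bar Q_n$ whose successive conditional densities relative to $C$ are
$$
q_t=1+\sum_{\max e=t}w_e+\varrho_t\in[\tfrac12,\tfrac32],\qquad
|\varrho_t|\lesssim\sum_{\max e=t}|w_e|\sum_{\substack{e'\cap e\neq\emptyset\\ \max e'<t}}|w_{e'}| .
$$
Moreover, $\mathrm{TV}(\bar Q_n,\mathcal B_n)\to0$. If $k_n/(n\theta M^r)\to\infty$, then also $\mathrm{TV}(\bar Q_n,\mathcal B_n(k_n))\to0$.

*Proof.* Put $\lambda_e=\theta|\beta_i|M^{|e|}$, so that $|w_e|\le\lambda_e$. For large $n$, $\sum_{e\ni v}\lambda_e\le2^{-r}$ at every date $v$.

For real weights with $|x_e|\le\lambda_e$ and a set $B$ of dates, let
$$
Z_B(x)=\sum_\Gamma\prod_{e\in\Gamma}x_e,
$$
where $\Gamma$ ranges over the families of pairwise disjoint edges inside $B$. For $v\in B$,
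$$
Z_B=Z_{B\setminus v}+\sum_{v\in e\subset B}x_eZ_{B\setminus e}.
\tag{D.1}
$$
The ratio $Z_{B\setminus e}/Z_{B\setminus v}$ is a product of at most $r-1$ one-date ratios for smaller sets. Induction on $|B|$ therefore gives $Z_B>0$ and
$$
\Big|\frac{Z_B}{Z_{B\setminus v}}-1\Big|\le2^{r-1}\sum_{v\in e\subset B}|x_e|\le\frac12 .
\tag{D.2}
$$

Write $[t]=\{1,\dots,t\}$ and define $q_t=Z_{[t]}(w)/Z_{[t-1]}(w)$. By (D.1), $q_t$ integrates to one in $u_t$, because every $\bar f$ is centred. The expansion of $q_t$ follows from (D.1) and (D.2). The joint density of $\bar Q_n$ is $Z_{[n]}(w)$.

Now substitute $w_e=(\lambda_e+w_e)-\lambda_e$ and expand:
$$
Z_{[n]}(w)=\sum_\Gamma\pi(\Gamma)\prod_{e\in\Gamma}\Big(1+\frac{w_e}{\lambda_e}\Big),\qquad
\pi(\Gamma)=Z_{[n]\setminus\bigcup\Gamma}(-\lambda)\prod_{e\in\Gamma}\lambda_e>0 .
$$
Setting $w=0$ shows that $\pi$ is a probability distribution. The same identity on $[n]\setminus e$ shows that $\pi(e\in\Gamma)=\lambda_e$.

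For each edge,
$$
1+\frac{w_e}{\lambda_e}=\mathsf E\prod_{l\in S_i}\Big\{1+\xi_l\frac{\bar f_{i,l}(u_{t-l})}M\Big\},
$$
where the signs $\xi_l$ are uniform subject to having product $\operatorname{sign}\beta_i$. Hence $\bar Q_n$ is a mixture of product laws. Each factor is either $C$ or of the form $(1\pm\bar f/M)C$.

Since $f\in H$, the margins of $(1\pm\bar f/M)C$ are within $O(n^{-\infty})$ of uniform in total variation. Coupling each coordinate maximally with a uniform variable gives a copula within $O(n^{-\infty})$ of this law. Replacing all the factors in this way changes $\bar Q_n$ by $o(1)$ and produces an element of $\mathcal B_n$.

The number of breaks is at most $2r|\Gamma|$, whose mean is $2r\sum_e\lambda_e\lesssim n\theta M^r$. Markov's inequality gives the last claim. ∎

## Appendix E. Proof of Theorem 3

The projection $h\mapsto h^N$ applies $\mathrm{Id}-\Pi$ in every argument, and it commutes with integration over any argument. Thus $h^N$ and $h^A$, like $h$, belong to $H$ as functions of $u_0$.

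### E.1 Proof of part 1

By Assumption 3, $h^N$ can be approximated in $L^2$ by a finite sum $h'$ of terms of the kind used in Appendix D. Apply Lemma D.1 with $\theta=n^{-1/2}$ and $r\delta<\min(\epsilon,1/8)$. Then $\mathrm{TV}(\bar Q_n,\mathcal B_n(n^{1/2+\epsilon}))\to0$, so $\limsup_n\mathsf E_{\bar Q_n}\varphi_n\le\alpha$.

Under $C^n$, both $q_t-1$ and $\varrho_t$ are martingale differences. They are bounded by constant multiples of $\theta M^r$ and $\theta^2M^{2r}$, respectively. Hence $\sum_t\varrho_t=o_p(1)$ and $\sum_t|q_t-1|^3=o(1)$. The truncation and the missing boundary terms are negligible in $L^2$. Expanding $\sum_t\log q_t$ therefore gives (4) for $\bar Q_n$, with $h'$ in place of $h$.

By the martingale central limit theorem and Le Cam's third lemma, $\log(dP_n/d\bar Q_n)$ converges under $\bar Q_n$ to a normal law with variance $v=\|h-h'\|^2$ and mean $-v/2$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\sqrt v-z_\alpha)$. Letting $h'\to h^N$ completes the proof. ∎

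### E.2 Proof of part 2

Choose $m$ so that $h_m=\mathsf E_0[h^A\mid u_0,\dots,u_m]$ is close to $h^A$. The function $h_m$ is orthogonal to $N^{\otimes(m+1)}$. With $m$ now fixed, it can be approximated arbitrarily well by a finite sum $K^\circ$ of products of polynomials, each product having a designated factor $a_r$ that is an additive contrast.

Shift each product in time so that its designated factor is at date $t$, and call the remaining factors $V_r$. This changes the sum over $t$ by $O(1)$. Use these $a_r$ and $V_r$ in (3).

Under $C^n$, Appendix A shows that the numerator of $T_n$ is
$$
\frac1{\sqrt n}\sum_t\{K^\circ(U_t,\dots,U_{t-m})-\bar a(U_t)\}+o_p(1),\qquad
\bar a=\sum_r(\mathsf E_0V_r)\,a_r=\sum_{l=0}^m\mathsf E_0[K^\circ\mid u_l=\cdot\,] .
$$

We claim that $\mathsf E_0[h_m\mid u_l]=0$ for every $l$. For $l\ge1$, this follows by integrating over $u_0$. For $l=0$, the conditional expectation belongs to $H$ and is orthogonal to $N$, so it vanishes. Hence $\|\bar a\|\le(m+1)\|K^\circ-h_m\|$.

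A centred function of $m+1$ consecutive observations has long-run variance at most $2m+1$ times its squared norm. The leading term of the numerator can therefore be made arbitrarily close in $L^2$ to $n^{-1/2}\sum_th^A(U_t,U_{t-1},\dots)$. Its asymptotic variance, and its asymptotic covariance with the sum in (4), are then both arbitrarily close to $\|h^A\|^2$.

Joint asymptotic normality follows from the central limit theorem for finitely dependent sequences, after approximating $h$ by $\mathsf E_0[h\mid u_0,\dots,u_{m'}]$. The variance estimator is consistent by Lemma A.1. Le Cam's third lemma completes the proof. ∎

### E.3 Proof of part 3

Approximate $h$ by a polynomial $K^\circ(u_0,\dots,u_m)$. By centring, we may arrange that $\mathsf E_0[K^\circ\mid u_0]=0$ and $\mathsf E_0[K^\circ\mid u_1,\dots,u_m]=0$. For a fixed integer $L$, put
$$
K_t=K^\circ(U_t,U_{t-1},\dots,U_{t-m})-\frac1L\sum_{l=1}^LK^\circ(U_{t+l},U_{t-1},\dots,U_{t-m}).
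$$
Studentize its rank version as in (3), with half-width $\max(m,L)$.

If the window around $t$ contains no break, exchangeability gives $\mathsf EK_t=0$ and $\gamma_t=0$. Only $O(n^{1/2-\epsilon})$ windows contain a break, so Lemma A.1 gives the level.

Under $C^n$, re-index the subtracted terms by $s=t+l$. They become the martingale differences
$$
\frac1L\sum_{l=1}^LK^\circ(U_s,U_{s-l-1},\dots,U_{s-l-m}).
$$
Summands whose lag sets are disjoint are uncorrelated, so the variance is $O(1/L)$. For large $L$, the numerator is thus close in $L^2$ to the sum in (4), up to $o_p(1)$. We conclude as in part 2. ∎

## Appendix F. Proof of Theorem 4

Under every copula, all moments of $G$ are bounded by constants that do not depend on the copula. Since $|\partial_f^kc(u;f)|\lesssim G(u)^kc(u;f)$ for $k\le3$, we may differentiate under the integral sign. In particular, $s\in H$, $\int\ddot c=0$, and $\mathsf E_0[\partial_f^2\log c(U_t;0)]=-\|s\|^2$.

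Let $M=n^\delta$ with $\delta$ a sufficiently small multiple of $\gamma$. Put $\mathcal X=\{G\le M/2\}$ and $\Omega_t=\{U_1,\dots,U_t\in\mathcal X\}$. Every copula gives $\mathcal X^c$ probability $O(n^{-\infty})$, uniformly.

Below, $W_t$ denotes a generic nonnegative variable whose moments of every order are bounded, uniformly in $t$ and $n$, under every law with uniform one-dimensional margins. By the inequalities of Hölder and Minkowski, products and geometrically weighted sums of the $G(U_s)$ have this property.

Let $Z_t=\sum_{l=1}^{t-1}b^{l-1}g_0(U_{t-l})$. Induction in (5) shows that on $\Omega_{t-1}$
$$
|f_t|\le\theta\sum_{l=1}^{t-1}|b|^{l-1}G(U_{t-l})\lesssim\theta M,\qquad |f_t-\theta Z_t|\le\theta^2W_t .
\tag{F.1}
$$

### F.1 Proof of part 1

On $\Omega_n$, the log-likelihood ratio is
$$
\sum_t\Big\{f_ts(U_t)+\tfrac12f_t^2\,\partial_f^2\log c(U_t;0)\Big\}+O(n\theta^3M^4).
$$
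Under $C^n$, the sum $\sum_t\mathbf 1_{\Omega_{t-1}}(f_t-\theta Z_t)s(U_t)$ is a martingale with variance $O(n\theta^4)$. By (F.1), $f_t^2$ may also be replaced by $\theta^2Z_t^2$. Extending $Z_t$ to the infinite past causes a geometrically decaying error. The ergodic theorem now gives (4).

Since $s\in H$, we have $h^A=\tau s(u_0)\sum_lb^{l-1}\Pi g_0(u_l)$. Its summands are orthogonal, which gives the formula for $\|h^A\|^2$. ∎

### F.2 Proof of part 3

Now $g_0\in H$. Apply Lemma D.1 with $S_l=\{0,l\}$, $\beta_l=b^{l-1}$, and factors $s$ and $g_0$. On $\Omega_t$, truncation changes these factors only by constants of order $O(n^{-\infty})$. Hence
$$
|q_t-1-\theta Z_ts(U_t)|\le(\theta^2+n^{-2})W_t .
$$
By (F.1) and Taylor's formula, the conditional density $p_t=c(U_t;f_t)/c(U_t)$ satisfies the same bound on $\Omega_t$.

Let $P_n'$ have the conditional densities $p_t\mathbf 1_{\mathcal X}$, renormalized. Then $\mathrm{TV}(P_n,P_n')\to0$, and $P_n'\le2P_n$ for large $n$. Using the chain rule, the bound $\mathrm{KL}\le\chi^2$ and $q_t\ge1/2$, we obtain
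$$
\mathrm{KL}(P_n'\|\bar Q_n)\lesssim\sum_t\big\{(\theta^2+n^{-2})^2\,\mathsf EW_t^2+C(\mathcal X^c)\big\}\lesssim n\theta^4+o(1).
$$
In the $t$th expectation, the past has law $P_{t-1}$ and $U_t$ is an independent draw from $C$, so all one-dimensional margins are uniform. Pinsker's inequality and Lemma D.1 give the claim. ∎

### F.3 Proof of parts 2 and 4

Put $\kappa=1$ in part 2 and $\kappa=2$ in part 4. In both cases $g_0^\kappa\notin N$, so there is a polynomial additive contrast $a$ with $\mathsf E_0[ag_0^\kappa]>0$.

The functions $c,\dot c$ are linearly independent, and in part 4 so are $c,\dot c,\ddot c$. Since polynomials separate finite signed measures on the cube, there is a polynomial $\psi$ such that
$$
\Psi(f)=\int\psi(u)c(u;f)\,du=f^\kappa+O(|f|^{\kappa+1}).
$$

Use (3) with this $a$ and with $V_t=\psi(U_{t+1})$. By (A.1), the identity $\sum_ta(\hat U_t)=O(1)$, and a martingale variance bound,
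$$
\frac1n\sum_t\hat K_t=\frac1n\sum_ta(U_t)\Psi(f_{t+1})+O_p(n^{-1/2}).
$$
On $\Omega_t$, (5) and (F.1) give
$$
\Psi(f_{t+1})=\{bf_t+\theta g_0(U_t)\}^\kappa+O(\theta^{\kappa+1}M^3).
$$
At a further cost of $O_p(n^{-1/2})$ in the average, we may replace $\mathbf 1_{\Omega_{t-1}}a(U_t)\{bf_t+\theta g_0(U_t)\}^\kappa$ by its conditional mean given the past.

In this conditional mean, the term $(bf_t)^\kappa$ contributes zero, because $a$ is centred under every copula. If $\kappa=2$, then $\mathsf E_0[ag_0]=0$, so the cross term is
$$
2b\theta f_t\int ag_0\,c(\cdot;f_t)=O(\theta f_t^2).
$$
The last term is $\theta^\kappa\{\mathsf E_0[ag_0^\kappa]+O(|f_t|)\}$. Therefore
$$
\frac1{\sqrt n}\sum_t\hat K_t=\sqrt n\,\theta^\kappa\{\mathsf E_0[ag_0^\kappa]+o(1)\}+O_p(1).
$$
The denominator of $T_n$ is bounded above, so $T_n\to\infty$ in probability whenever $\sqrt n\,\theta^\kappa\to\infty$. ∎
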